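# The price of disjoint matched sets: full matching is nearly as efficient as any weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observational study may be adjusted for covariates by weighting its subjects or by sorting them into disjoint matched sets. This paper bounds what the second, more rigid, method can lose. The bounds hold in every finite sample and for every measure of covariate discrepancy, with variances computed for uncorrelated errors of common variance. Every nonnegative weighting of controls to the treated group is an average of full matchings with at most five controls per set. On average these matchings have the weighting's discrepancy and at most $(1+\sqrt2)/2\approx1.207$ times its variance. No smaller factor is possible, even with matched sets of arbitrary shape. When both groups are weighted, and matched sets may carry arbitrary weights, a factor of $5/4$ suffices.

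Two consequences concern single matches. With normal errors of known variance and a Lipschitz control response, some full matching detects effects on the treated within 10% of the smallest that any test can detect at the same level and power. For additive effects the figure is 12%. Also, a polynomial-time algorithm turns given control weights into one full matching that retains their covariate balance and discrepancy, up to explicit remainders. By contrast, matches tuned through limits on treated-to-control ratios can fall short by a power of the sample size.

Key words: balancing weights, minimax test, network flow, observational study, randomized rounding, subclassification

## 1 Introduction

A full matching sorts some or all of a sample into disjoint sets, each with one treated unit and one or more controls, or with one control and several treated units. Rosenbaum (1991) showed that such designs minimize within-set discrepancy among subclassifications. Close matches can be imprecise, however. Hansen (2004) and Hansen and Klopfer (2006) therefore restricted the ratios of treated units to controls, and used network flows to explore the compromises between closeness and precision.

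Their work leaves open how good those compromises are. Matching now competes with methods that give each subject a freely chosen weight (Hainmueller 2012; Zubizarreta 2015; Kallus 2020). Over a Lipschitz class of responses, the minimax linear estimator is of this kind (Armstrong and Kolesár 2021). Matching requires sets that do not overlap and equal treatment of the controls within a set. These requirements make a design easy to inspect and to analyze as a stratified study, but one might expect them to be expensive in small samples, with many covariates, or where overlap is poor.

This paper shows that they are never expensive, provided the match is properly chosen. For effects on the treated, the worst-case price in variance is exactly

$$\kappa=\frac{1+\sqrt2}{2}=1.2071\ldots$$

Rosenbaum's optimality property thus extends, within this factor, to the whole trade-off between bias and variance, with all nonnegative weightings as competitors.

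### 1.1 Why should matching cost anything?

Consider one treated unit, one control identical to it, and very many controls at distance 1. Suppose that expected responses differ by no more than distances, and that errors have unit variance. A weighting can give any share to the close control and spread the rest thinly. A matched set with $k$ controls must give each the share $1/k$.

Table 1: Weighting and matching with one close control and many distant ones. The last row averages over a 1:2 set, drawn with probability .485, and a 1:3 set.

| Design | Weight on close control | Worst-case bias | Variance |
|---|---|---|---|
| Weighting | .414 | .586 | 1.172 |
| 1:1 set | 1 | 0 | 2 |
| 1:2 set | .5 | .5 | 1.5 |
| 1:3 set | .333 | .667 | 1.333 |
| Mixture | .414 | .586 | 1.414 |

At equal bias the ratio of variances is $\kappa$. Real problems are far more tangled, since treated units compete for controls and a control committed to one set is lost to all others. Theorem 1 says that no such problem is worse than Table 1.

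### 1.2 From an average of matches to a single match

Section 3 represents a weighting as the expectation of a random full matching, first for effects on the treated (Theorem 1) and then for arbitrary nonnegative weights on both groups (Theorem 2). An investigator uses only one match, so Section 4 extracts one. It can be chosen to be nearly minimax among all tests (Theorem 3), or to inherit the covariate balance of given control weights (Theorem 4). Section 5 shows that ratio restrictions alone carry no such guarantee.

## 2 The place of full matching among weighting methods

### 2.1 A common setting for weighting and matching

Let $T$ and $C$ be the treated and control groups, with $n=|T|$. Let $M[t,c]\in[0,\infty]$ be a discrepancy, infinite for forbidden matches. A *plan* is a nonnegative array $f=(f_{tc})$ that vanishes on forbidden pairs. Its *weights* are $w_t=\sum_c f_{tc}$ and $w_c=\sum_t f_{tc}$, and its *contrast* is

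$$\sum_{t,c}f_{tc}(Y_t-Y_c)=\sum_t w_tY_t-\sum_c w_cY_c .$$

Write

$$|f|=\sum_{t,c}f_{tc},\qquad B(f)=\sum_{t,c}f_{tc}M[t,c],\qquad V(f)=\sum_{i\in T\cup C}w_i^2 .$$

With uncorrelated errors of variance $\sigma^2$, the contrast has variance $\sigma^2V(f)$. If expected responses under control differ by at most $M$, its bias is at most $B(f)$ in absolute value. A plan is *standard* if every $w_t=1$. Its contrast divided by $n$ then estimates the effect on the treated.

Any nonnegative weights with equal totals in the two groups arise from a plan, provided the forbidden pairs allow it. We represent them by a plan of least $B$. When $M$ is a metric, this least value is exactly the worst-case bias over 1-Lipschitz responses, by Kantorovich duality. The plan may be taken to be *basic*, meaning that the pairs with $f_{tc}>0$ form a forest, because extreme solutions of transportation problems have this property (Ahuja et al. 1993).

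Subclassifications are plans too. Suppose set $s$ has $n_s$ treated units, $k_s$ controls and weight $\omega_s\ge0$. Put $F_{tc}=\omega_s/(n_sk_s)$ when $t$ and $c$ both lie in $s$, and $F_{tc}=0$ otherwise. The contrast is then the $\omega$-weighted sum of within-set differences of means. A *standard* subclassification includes all of $T$ and has $\omega_s=n_s$. Controls may be omitted. We write $W_i$ for the weights of $F$.

### 2.2 A word on earlier comparisons

Ury (1975) gave the classical efficiency $k/(k+1)$ for matching with $k$ interchangeable controls. For standard plans, integrality of network flows readily gives a general variance factor of 2, the loss of pair matching. Kallus (2020) identified nearest-neighbor and optimal pair matching as minimizers of worst-case Lipschitz bias. Armstrong and Kolesár (2021) showed that nearest-neighbor matching is minimax among linear estimators when the Lipschitz constant is large enough. The last two results concern the extreme at which only bias matters.

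In large samples, Wang and Zubizarreta (2023) and Lin et al. (2023) obtain efficient matching estimators, using matches with replacement whose sets overlap. Guo and Rothenhäusler (2023) and Jin (2026) study when the bias of optimal pair matching is negligible. Our comparison uses disjoint sets and assumes nothing about how the covariates were sampled. It does not address whether permutation tests are exact after inexact matching.

The rounding of a basic solution along its forest goes back to Lenstra et al. (1990). Other borrowed tools are credited where they are used. The main new steps are Lemmas 2 and 3.

## 3 Weightings as averages of full matchings

### 3.1 Assembling matched sets in a forest

On a forest, probabilities for candidate sets can be realized jointly as soon as no unit is overcommitted. This is a known consequence of the perfection of chordal graphs (Gavril 1974; Chvátal 1975). We give the sampling rule.

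**Lemma 1** *Let connected vertex sets $S$ of a forest have numbers $\pi_S\ge0$, with $\sum_{S\ni v}\pi_S\le1$ at each vertex $v$. There is a random family of disjoint sets that contains each $S$ with probability $\pi_S$.*

Proof. Root each tree, and call the vertex of $S$ nearest the root its top. Let $r_v$ be the sum of $\pi_S$ over sets that contain $v$ but have another top. Visit the vertices, parents before children. If $v$ is uncovered when visited, select at most one set with top $v$, giving $S$ probability $\pi_S/(1-r_v)$.

An earlier set that contains a descendant of $v$ also contains $v$, so the selected sets are disjoint. By induction, $v$ is uncovered at its visit with probability $1-r_v$. Hence $S$ is selected with probability $\pi_S$. □

We also use systematic sampling (Madow 1949). Given $J$ numbers in $[0,1]$ with sum $x$, it produces a random subset having those inclusion probabilities and size $\lfloor x\rfloor$ or $\lceil x\rceil$. At most $J+1$ subsets can occur.

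### 3.2 The controls of one treated unit

A treated unit that sends flow $f_j$ to a control of total weight $w_j\le1$ will be allowed to occupy that control with probability $f_j/w_j$. The next lemma shows that this allowance suffices. Put

$$\gamma=\frac1{4\kappa}=\kappa-1=.2071\ldots,$$

so that $\gamma>1/5$ and $xy\le\kappa x^2+\gamma y^2$ for all real $x,y$.

**Lemma 2** *Suppose $0\le f_j\le w_j\le1$, $w_j>0$ and $\sum_jf_j\le1$. There are numbers $\pi_S\ge0$, indexed by sets of one to five indices, such that*

$$\sum_{S\ni j}\frac{\pi_S}{|S|}=f_j,\qquad \sum_{S\ni j}\pi_S\le\frac{f_j}{w_j},\qquad \sum_S\frac{\pi_S}{|S|}\le\kappa\sum_jf_jw_j+\gamma. \tag{1}$$

Proof. Call the last sum on the left the *cost*. For a nonzero vector $x\ge0$ with total $|x|$, put $L(x)=\max(\max_jx_j,\ |x|/5)$. Sample systematically with inclusion probabilities $x_j/L(x)$, which sum to between 1 and 5, and set $\pi_S=L(x)\,|S|\,P(S)$. Then

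$$\sum_{S\ni j}\pi_S/|S|=x_j,\qquad \sum_S\pi_S=|x|,\qquad \text{cost}=L(x). \tag{2}$$

For $x=0$ take $\pi=0$.

With the $w_j$ fixed, the conditions (1) are linear in $(f,\pi)$. So it suffices to treat the vertices of the polytope $\{f:0\le f_j\le w_j,\ \sum f_j\le1\}$. At a vertex, $f_j\in\{0,w_j\}$ for all but at most one index. Label that index 0, adding a dummy with no flow if there is none. Write $w=w_0$ and $f_0=bw$, with $0\le b<1$. Let $a$ be the largest of the other $f_j$, or 0 if there are none. Then $\sum f_jw_j\ge bw^2+a^2$.

Set $r=(1-b)/(1-bw)$, so that $0\le1-r\le b$. Split $f=x'+x''$, where

$$x'_0=bw,\quad x''_0=0,\qquad x'_j=(1-r)f_j,\quad x''_j=rf_j\quad(j\ne0).$$

Since $\sum_{j\neq0}f_j\le1-bw$, we have $|x'|\le b$ and $|x''|\le1-b$. Apply (2) to both vectors and add the results.

The first condition in (1) holds by construction. The second holds for index 0, which occurs only in sets from $x'$, of total mass at most $b$. Any other index either never occurs or has allowance 1.

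With $u=\max(w,1/5)$, the cost is at most

$$\max\{bu,\ (1-r)a\}+\max\{ra,\ (1-b)/5\}.$$

We must bound each of the four possible sums by $\kappa bw^2+\kappa a^2+\gamma$. Three follow from $a\le\kappa a^2+\gamma$ and $u\le\kappa w^2+\gamma$:

$$(1-r)a+ra=a,\qquad (1-r)a+\frac{1-b}5\le ba+(1-b)\gamma,\qquad bu+\frac{1-b}5\le\kappa bw^2+\gamma .$$

For the fourth sum, $bu+ra$, use $ra\le\kappa a^2+\gamma r^2$. It remains to show that

$$b(u-\kappa w^2)\le\gamma(1-r^2). \tag{3}$$

The definition of $r$ gives $1-r^2=b(1-rw)(1+r)$. The product $(1-rw)(1+r)$ is concave in $r\in[0,1]$, so it is at least $\min\{1,2(1-w)\}$. If $w\le1/2$, (3) now follows from $u-\kappa w^2\le\gamma$. If $w>1/2$, it follows from

$$\kappa w^2-(1+2\gamma)w+2\gamma\ge0,$$

which holds because $1+2\gamma=\sqrt2$ and $8\kappa\gamma=2$, so that the discriminant is zero. □

### 3.3 Effects on the treated

**Theorem 1** *Let $f$ be a basic standard plan. There is a random standard full matching $F$, with at most five controls in any set, such that*

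$$EF=f\qquad\text{and}\qquad EV(F)\le\kappa V(f).$$

*Given $f$, it can be drawn in polynomially many arithmetic operations.*

*Conversely, for each $\kappa'<\kappa$ there are a metric $M$ and a basic standard plan $f$ for which every random standard subclassification with $EB(F)\le B(f)$ has $EV(F)>\kappa'V(f)$.*

The identity $EF=f$ says that the matches have on average the discrepancy of $f$, its covariate means, and its estimate for every outcome. They use only pairs that $f$ uses, so they respect its calipers.

Proof. Discard controls of weight zero. Call $c$ *shared* if $w_c>1$, and *private* otherwise. There are two kinds of candidate sets.

- For each shared $c$, sample treated units systematically with inclusion probabilities $f_{tc}$. Give the candidate $A\cup\{c\}$ the probability that the sample is $A$.
- For each $t$, apply Lemma 2 to its flows into private controls. Give the candidate $\{t\}\cup S$ the probability $\pi_S$.

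The candidates containing $t$ have total probability $\sum_cf_{tc}=1$. Those containing a shared control have total probability 1. Those containing a private control have total probability at most $\sum_tf_{tc}/w_c=1$. Lemma 1 therefore yields a full matching that covers $T$, and $EF=f$.

Summing the last part of (1) over $t$ gives

$$E\sum_{c\text{ private}}W_c^2\le\kappa\sum_{c\text{ private}}w_c^2+(\kappa-1)n .$$

For a shared control whose weight has fractional part $y$,

$$EW_c^2=w_c^2+y(1-y)\le\tfrac98w_c^2\le\kappa w_c^2,$$

since $8y(1-y)\le(1+y)^2\le w_c^2$. Adding $\sum_tW_t^2=n$ proves the variance bound. In Lemma 2, a Carathéodory decomposition uses at most one more vertex than there are indices. So there are polynomially many candidates, and they can be listed in polynomial time.

For the converse take Table 1, with $N$ distant controls. Give the close control, labeled 0, the weight $\theta=\sqrt2-1$, and spread the rest evenly. Then $B(f)=1-\theta$, and $V(f)\to1+\theta^2$ as $N\to\infty$. A standard subclassification whose one set has $k$ controls has $B(F)=1-W_0$ and $V(F)=1+1/k\ge1+W_0$. Thus $EB(F)\le B(f)$ forces $EV(F)\ge1+\theta$. Finally, $(1+\theta)/(1+\theta^2)=\kappa$. □

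Disjoint copies of this example give the same lower bound with any number of treated units. The limit of five controls cannot be lowered. With one treated unit and many equally weighted controls, a limit of four costs a factor approaching $5/4>\kappa$.

### 3.4 Weights on both groups

Weights for the average effect in the whole sample, and weights chosen for precision under an additive effect, vary among the treated as well. We now let the set weights $\omega_s$ be arbitrary, and allow units of either group to be omitted. The argument rests on an elementary inequality, proved in Appendix A.

**Lemma 3** *Let finitely many pairs $(z_j,q_j)$ satisfy $0\le q_j\le1$ and $z_j>\sqrt{q_j}$. Suppose that for every index set $I$ of size $k$, $1\le k\le8$,*

$$\frac98\Big(k+\sum_Iz_j\Big)^2\le k(k+1)\Big(1+\sum_Iq_j\Big).$$

*Then $\sum_j(z_j^2-q_j)\le1/9$.*

**Theorem 2** *For every basic plan $f$ there is a random weighted full matching $F$, with set ratios between 1:8 and 8:1, such that*

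$$EF=f\qquad\text{and}\qquad EV(F)\le\tfrac54V(f).$$

*Its distribution is obtained from a convex program with polynomially many variables. Even with arbitrary subclassifications, the factor cannot be reduced below $4-2\sqrt2=1.1715\ldots$*

Proof. The candidates are the stars $S$ in the forest of $f$ with $k_S\le8$ edges. Let $S$ be selected with probability $\pi_S$, and have weight $\nu_S/\pi_S$ when selected. By Lemma 1, it suffices to bound the minimum of

$$\sum_S\Big(1+\frac1{k_S}\Big)\frac{\nu_S^2}{\pi_S}\quad\text{subject to}\quad\sum_{S\ni e}\frac{\nu_S}{k_S}=f_e,\quad\sum_{S\ni v}\pi_S\le1,\quad\nu,\pi\ge0 .$$

Here $e$ ranges over edges and $v$ over vertices. A term with $\pi_S=0$ is zero if $\nu_S=0$ and infinite otherwise.

The minimum of this convex program is attained. There is a feasible point with all variables positive and all inequalities strict, so strong duality holds. The minimum therefore equals the supremum of $2\sum_ea_ef_e-\sum_vp_v$ over real $a_e$ and $p_v\ge0$ satisfying

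$$\sum_{e\in S}a_e\le\Big\{k_S(k_S+1)\sum_{v\in S}p_v\Big\}^{1/2}\quad\text{for all }S. \tag{4}$$

Fix such $a$ and $p$. Put $x_v=(9p_v/8)^{1/2}$. Let $y_u$ be the largest of $x_u$ and the numbers $a_{uv}-x_v$, taken over neighbors $v$ with $p_v\ge p_u$. Then $y_u+y_v\ge a_{uv}$ on every edge.

If $y_u>x_u$, assign $u$ to a neighbor $v$ attaining the maximum. By (4), that neighbor has $p_v>0$. For the vertices assigned to a given $v$, set $z_u=y_u/x_v$ and $q_u=p_u/p_v$. Then $q_u\le1$, $z_u>\sqrt{q_u}$ and $a_{uv}=x_v(1+z_u)$. So (4), applied to stars centered at $v$, is the hypothesis of Lemma 3. It follows that

$$\sum_{u\text{ assigned to }v}(y_u^2-x_u^2)=x_v^2\sum_u(z_u^2-q_u)\le\frac{p_v}8 .$$

Hence $\sum y_v^2\le(9/8+1/8)\sum p_v$, and

$$2\sum_ea_ef_e\le2\sum_vy_vw_v\le\frac45\sum_vy_v^2+\frac54\sum_vw_v^2\le\sum_vp_v+\frac54V(f).$$

This proves the upper bound.

For the lower bound, use the example in Theorem 1. A set of weight $\omega$ with $k$ controls has

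$$\sqrt{V(F)}=\omega\sqrt{1+1/k}\ge\omega+\theta\omega/k\ge\omega+\theta W_0 .$$

If $EF=f$, then $E\omega=1$ and $EW_0=\theta$, so $EV(F)\ge(1+\theta^2)^2$. The ratio to $V(f)$ is in the limit at least $1+\theta^2=4-2\sqrt2$. □

The best constant in Theorem 2 remains undetermined between these two values. Note also that the treated units' weights now vary from draw to draw. Unless effects are additive, the draws target the weighting's estimand only on average.

## 4 Practical considerations: choosing one match

### 4.1 Full matching as a nearly minimax test

Let $M$ be a pseudometric on $T\cup C$, possibly taking the value $\infty$, with each treated unit at finite distance from some control. Suppose responses are independent and normal with known variance $\sigma^2$. Their means are $\mu_1(t)$ for treated units and $\mu_0(c)$ for controls, where

$$|\mu_0(i)-\mu_0(j)|\le M[i,j]\qquad(i,j\in T\cup C).$$

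In the *general model*, $\mu_1$ is unrestricted and $\tau=n^{-1}\sum_t\{\mu_1(t)-\mu_0(t)\}$. In the *additive model*, $\mu_1=\mu_0+\tau$.

Fix $0<\alpha<\beta<1$. A test *detects* $\Delta$ if it rejects with probability at most $\alpha$ whenever $\tau\le0$, and with probability at least $\beta$ whenever $\tau\ge\Delta$. Let $\Delta^*$ be the infimum of the values detected by any test whatever.

Take a nonzero plan $f$, required to be standard in the general model. Reject when its contrast exceeds $B(f)+\Phi^{-1}(1-\alpha)\,\sigma\sqrt{V(f)}$. This test detects

$$\Delta(f)=\frac{2B(f)+\zeta\sigma\sqrt{V(f)}}{|f|},\qquad\zeta=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)>0 .$$

**Theorem 3** *In the general model, there is a standard full matching $F$, with at most five controls per set, for which*

$$\Delta(F)\le\sqrt\kappa\,\Delta^*<1.099\,\Delta^* .$$

*In the additive model, there is a weighted full matching, with ratios between 1:8 and 8:1, for which $\Delta(F)\le\sqrt{5/4}\,\Delta^*<1.119\,\Delta^*$. Neither match depends on the responses.*

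Proof. Choose $f$ to minimize $2B+\zeta\sigma\sqrt V$, over standard plans in the general model and over plans with $|f|=1$ in the additive model. We may take $f$ basic. The first step is to show that $\Delta^*=\Delta(f)$. This is an instance of the minimax theory of Donoho (1994) and Armstrong and Kolesár (2018), and we verify it directly.

Put $\lambda=\zeta\sigma/(2\sqrt{V(f)})$. The derivative of the objective in $f_{tc}$ is $2\{M[t,c]+\lambda(w_t+w_c)\}$. Define the 1-Lipschitz function

$$h(i)=\min_c\{M[i,c]+\lambda w_c\}.$$

In both models, optimality gives $h(t)=M[t,c]+\lambda w_c$ whenever $f_{tc}>0$. Comparing with $h(t)\le M[t,c]+h(c)$ shows that $h(c)=\lambda w_c$ when $w_c>0$. The same is plainly true when $w_c=0$.

In the general model, compare the null hypothesis $\mu_0=\mu_1=h$ with the alternative $\mu_0=-h$, $\mu_1=h+2\lambda$. Since $\sum_th(t)=B(f)+\lambda\sum_cw_c^2$, the alternative has

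$$\tau=\{2B(f)+2\lambda V(f)\}/n=\Delta(f).$$

In the additive model, optimality gives a number $\rho$ with $M[t,c]+\lambda(w_t+w_c)\ge\rho$, and with equality where $f_{tc}>0$. Averaging over $f$ gives $2\rho=\Delta(f)$. The 1-Lipschitz function $g=\min(h,\rho)$ satisfies $g(c)=\lambda w_c$ and $g(t)=\rho-\lambda w_t$. Compare $\mu_0=g$, $\tau=0$ with $\mu_0=-g$, $\tau=2\rho$.

In each comparison the mean of $Y_i$ changes by $\pm2\lambda w_i$, so the two mean vectors are at distance $\zeta\sigma$. Multiply both hypotheses by any $s\in(0,1)$. By the Neyman–Pearson lemma, every level-$\alpha$ test has power less than $\beta$ at the resulting alternative. So no test detects $s\Delta(f)$, and $\Delta^*=\Delta(f)$.

Now let $\eta=\kappa$ or $5/4$, according to the model, and put $\bar V=\eta V(f)$. Define

$$Q(F)=2B(F)+\zeta\sigma\frac{V(F)+\bar V}{2\sqrt{\bar V}}-\sqrt\eta\,\Delta^*|F| .$$

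For the random matching of Theorem 1 or 2,

$$EQ(F)\le2B(f)+\zeta\sigma\sqrt{\eta V(f)}-\sqrt\eta\,\Delta^*|f|\le0 .$$

Some realization therefore has $Q(F)\le0$, which forces $|F|>0$. Since $\sqrt{V}\le(V+\bar V)/(2\sqrt{\bar V})$, that realization has $\Delta(F)\le\sqrt\eta\,\Delta^*$. □

The match can be found without randomization. Apart from a constant, $Q$ is a sum over matched sets, so it can be minimized over the candidates by working upward through the forest. At a vertex $v$, either choose a candidate with top $v$ and add the best values of the subtrees hanging from it, or leave $v$ out, if permitted, and add the best values of its children. The procedure thus consists of a convex flow problem, the construction of candidates, and one pass through a forest.

### 4.2 Retaining covariate balance

Weights are often chosen to balance covariate means. Theorem 1 preserves balance only on average, but a small modification preserves it closely in a single draw. Say that $X$ has *variance proxy* $v$ if $Ee^{sX}\le e^{s^2v/2}$ for all real $s$. Below, $K$ denotes an absolute constant whose value may change.

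The next lemma combines the Gram–Schmidt walk with repeated halving, an idea taken from kernel thinning (Dwivedi and Mackey 2024). Its proof is in Appendix B.

**Lemma 4** *Suppose random objects $\xi_1,\dots,\xi_r$ can each be sampled in polynomial time, and let $\psi_i(\xi_i)$ be computable vectors of norm at most $A$. In polynomial time one can draw the objects jointly, with their given marginal distributions, so that:*

*(a) for each unit vector $u$, $\sum_i\langle u,\psi_i(\xi_i)-E\psi_i(\xi_i)\rangle$ has variance proxy $4A^2$;*

*(b) for all bounded real functions $g_i$, $\operatorname{Var}\sum_ig_i(\xi_i)\le5\sum_i\operatorname{Var}g_i(\xi_i)$.*

**Theorem 4** *Let $f$ be a basic standard plan and $m\ge1$ an integer. Attach to each pair used by $f$ a vector $\phi_{tc}$ of norm at most 1, in a Euclidean space of any dimension. In polynomially many arithmetic operations one can draw a standard full matching $F$, with at most five controls per set, such that:*

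*(i) $EF=f$;*

*(ii) for each unit vector $u$, $\sum_{t,c}(F_{tc}-f_{tc})\langle u,\phi_{tc}\rangle$ has variance proxy $Km^2$;*

*(iii) $E\big(\sqrt{V(F)}-\sqrt{\kappa V(f)}\big)_+^2\le K(n/m+m^2)$.*

Proof. We cut the forest into small blocks and then round in two stages.

*Blocks.* Root the forest. Repeatedly choose a lowest vertex whose remaining subtree has at least $m$ treated units, mark it, and detach that subtree. At most $n/m$ vertices are marked. Let $R$ be the marked treated units and $D_0$ the marked controls. Deleting the marked vertices leaves components with fewer than $m$ treated units each.

For each $c\in D_0$, group the components hanging from $c$ into blocks of fewer than $2m$ treated units, all but at most one block having at least $m$. Every other component is a block by itself.

*First stage.* Each $t\in R$ chooses one control, taking $c$ with probability $f_{tc}$. Couple these choices by Lemma 4, with vectors $\phi_{tc}$. Let $f'$ be $f$ with the rows in $R$ replaced by the choices, and let $w'$ be its weights. Then $Ef'=f$, and part (b) gives

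$$E\|w'-w\|^2\le5|R|\le5n/m .$$

Let $D$ consist of $D_0$ and the chosen controls. A control outside $D_0$ is adjacent to treated units of at most one block. A control in $D_0$ is adjacent only to its parent's block and to the blocks hanging from it. The number of adjacent pairs consisting of a control in $D$ and a block is therefore at most $|R|+2|D_0|+n/m\le3n/m$.

*Second stage.* Apply the construction of Theorem 1 to the rows of $f'$ in each block, declaring all controls in $D$ shared whatever their weight. An empty systematic sample contributes no candidate. Couple the blocks by Lemma 4, using each block's sum of $F_{tc}\phi_{tc}$, which has norm at most $2m$. Finally, merge all sets that contain the same control of $D$, including the first-stage choices. These sets have only that one control, so the result is a full matching.

Conditionally on the first stage, $EF=f'$, which proves (i). The variance proxies of the two stages add to at most $4+16m^2$, which proves (ii).

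For (iii), condition on the first stage. Put $U=\sum_{c\notin D}W_c^2$ and $\bar U=EU$. The calculation in Theorem 1 gives

$$\bar U\le\kappa\sum_{c\notin D}(w_c')^2+(\kappa-1)n .$$

By the triangle inequality,

$$\sqrt{V(F)}\le\sqrt{\kappa V(f)}+\sqrt\kappa\,\|w'-w\|+\big|\sqrt U-\sqrt{\bar U}\big|+\Big\{\sum_{c\in D}(W_c-w_c')^2\Big\}^{1/2}.$$

The variable $U$ is a sum of block contributions lying in $[0,4m^2]$. Part (b) gives $\operatorname{Var}U\le20m^2\bar U$, and so $E(\sqrt U-\sqrt{\bar U})^2\le20m^2$. The number of treated units that one block sends to a given $c\in D$ takes at most two consecutive values, so it has variance at most $1/4$. Part (b) then gives $E\sum_{c\in D}(W_c-w'_c)^2\le15n/(4m)$. Together with the first-stage bound, these prove (iii). □

For instance, let the controls have covariates $x_c\in[0,1]^d$, and let $\bar M>0$ bound the discrepancies used by $f$. Take $\phi_{tc}=2^{-1/2}(x_c/\sqrt d,\ M[t,c]/\bar M)$ and $m=\lceil n^{1/3}\rceil$. A union bound and Markov's inequality, with $V(f)\ge n$, show that with probability at least $1/2$ the match satisfies all of

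$$\max_j\frac1n\Big|\sum_c(W_c-w_c)x_{cj}\Big|\le\frac{K\sqrt{d\log 2d}}{n^{2/3}},$$

$$\frac{B(F)}n\le\frac{B(f)}n+\frac{K\bar M}{n^{2/3}},\qquad V(F)\le\big(\kappa+Kn^{-1/6}\big)V(f).$$

These conditions can be checked before responses are seen, and the draw repeated until they hold. A single match thus attains the constant $\kappa$ up to a vanishing remainder, uniformly over data sets and weightings.

## 5 Example: what ratio restrictions can miss

Hansen and Klopfer (2006) minimize the sum of $M[t,c]+\epsilon$ over treated-control pairs that share a set, where $\epsilon\ge0$ is a stability increment. They match all treated units, subject to a caliper, limits on the set ratios, and a required number of controls. When sets with several treated units are allowed, that number is a lower bound. Call any solution a *restricted optimal match*, and give it standard weights.

**Proposition 5** *Fix $\alpha$, $\beta$ and $\sigma$ in the general model. There is $c_0>0$ such that, for every integer $s\ge2$, some problem with at most $3s^7$ treated units has $\Delta(F)\ge c_0s\,\Delta^*$ for every restricted optimal match $F$, under every feasible choice of the tuning parameters.*

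Proof. Put $k=s^3$ and $\delta=\sqrt s/k$. Form clusters at infinite distance from one another. In each cluster, all treated units and one *near* control lie at one point, and any *far* controls lie at a second point. There are three types:

- one cluster with $k$ treated units and no far control;
- $k$ *large* clusters, each with $k$ treated units and $k-1$ far controls at distance $\delta$;
- $k^2s$ *small* clusters, each with two treated units and one far control at distance $\delta/2$.

Here $B(F)$ is the exact worst-case bias of the contrast. Matching in pairs within the large clusters, and using only near controls elsewhere, gives $B\le k\sqrt s$ and $V\le10k^2s$. So $n\Delta^*\le(2+\sqrt{10}\,\zeta\sigma)k\sqrt s$.

The first cluster forces any feasible restrictions to allow $k$:1 sets. We claim that a restricted optimal match either uses no far control of a large cluster, or uses the far control of every small cluster.

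Suppose not. Then the caliper admits distance $\delta$. In a small cluster whose far control is unused, replace the 2:1 set by two pairs. This costs $\delta/2$ and adds a control. In a large cluster that uses a far control, release one as follows. If some set holds a far control together with another control, delete the far control from it. Otherwise, move the treated units of one far control to the near control. Either change saves at least $\delta$. The restrictions still hold and no fewer controls are used, contradicting optimality.

In the first case of the claim, $\sqrt{V(F)}\ge k^{3/2}=s\cdot k\sqrt s$. In the second, each small cluster's far control has weight at least $1/2$, so $B(F)\ge k^2s\delta/4=s\cdot k\sqrt s/4$. Either bound gives the result. □

The shortfall, of order at least $n^{1/7}$, arises because a ratio limit must be loose enough for the worst part of the sample, and then does nothing for the rest. The flow problem of Section 4.1 instead charges for concentrated weight wherever it occurs. On the same data, its full matching comes within 10% of the best test of any kind.

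## A Proof of Lemma 3

For an index set $I$ of size $k$, $1\le k\le8$, write $Z=\sum_Iz_j$ and

$$H(I)=\frac{9(k+Z)^2}{8k(k+1)}-1-\sum_Iz_j^2 .$$

The hypotheses give

$$H(I)\le-\sum_I(z_j^2-q_j)<0. \tag{5}$$

We first use (5) to limit the sizes and the number of the $z_j$.

For a single index, $q_j\le1$ gives $z_j<1$. Also $H=(-7z_j^2+18z_j-7)/16$, which is positive on $[.48,1]$. So every $z_j<.48$.

For two indices, $H=\frac3{16}(2+z_i+z_j)^2-1-z_i^2-z_j^2$. This is concave in each variable and nonnegative at the corners of $[1/5,1/2]^2$, hence nonnegative on that square. So every $z_j$ other than the largest, say $z_1$, is below $1/5$.

Eight values below $1/5$ would give $H\ge Z/4-Z/5>0$. So there are at most eight indices in all.

Now let $I$ contain every index. If $Z\le1/3$, the conclusion follows from $\sum z_j^2\le Z^2$. Otherwise put $s=\max(z_1,1/3)$, so that $1/3\le s\le.48$ and $s\le Z$. Then

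$$\sum z_j^2\le z_1^2+\frac{Z-z_1}5\le s^2+\frac{Z-s}5 .$$

Since $k+s=(1-s)k+s(k+1)$, we have $(k+s)^2\ge4s(1-s)k(k+1)$. Using $k\le8$,

$$\frac{9(k+Z)^2}{8k(k+1)}\ge\frac92s(1-s)+\frac{Z-s}4 .$$

Therefore $H(I)\ge\frac92s-\frac{11}2s^2-1$. This concave function equals $-1/9$ at $s=1/3$ and $-.1072$ at $s=.48$. Thus $H(I)\ge-1/9$, and (5) completes the proof. □

## B Proof of Lemma 4

We use the Gram–Schmidt walk of Bansal et al. (2019), with the constant proved by Harshaw et al. (2024). Given vectors $b_j$ of norm at most 1, it produces in polynomial time signs $\chi_j=\pm1$, with $E\chi_j=0$, such that $\langle u,\sum_j\chi_jb_j\rangle$ has variance proxy $\|u\|^2$ for every $u$.

Let $N$ be the least power of two with $N\ge r$. Draw $N$ copies of each $\xi_i$, all independently, and halve them repeatedly. When $2h$ copies of each object survive, pair them within objects. For a pair $j=(\xi,\xi')$ of copies of $\xi_i$, set

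$$b_j=2^{-1/2}\Big(\frac{\psi_i(\xi)-\psi_i(\xi')}{2A},\ e_j\Big),$$

where the $e_j$ are orthonormal. Run the walk, and keep $\xi$ or $\xi'$ according as $\chi_j=1$ or $-1$. Stop when one copy of each object remains.

For any functions $g_i$, let $G$ be the sum over $i$ of the average of $g_i$ over the surviving copies. A halving changes $G$ by

$$\frac1{2h}\sum_j\chi_j\{g_i(\xi)-g_i(\xi')\}, \tag{6}$$

which has conditional mean zero. So $G$ is a martingale, and the final copies have the required marginal distributions.

For (a), take $g_i=\langle u,\psi_i\rangle$. By Hoeffding's lemma, the centered initial value of $G$ has variance proxy $rA^2/N\le A^2$. By the first block of coordinates of the $b_j$, (6) has conditional variance proxy $2A^2/h^2$. Summing over $h=1,2,4,\dots$ gives a total below $4A^2$.

For (b), center the $g_i$ and put $v=\sum_i\operatorname{Var}g_i(\xi_i)$. The initial value of $G$ has variance $v/N\le v$. By the second block of coordinates, (6) has conditional variance at most

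$$\frac1{2h^2}\sum_j\{g_i(\xi)-g_i(\xi')\}^2\le\frac1{h^2}\sum_{\text{survivors}}g_i^2 .$$

The martingale property, applied to the functions $g_i^2$, shows that the right side has expectation $2v/h$. Summing over the halvings gives a total variance of at most $5v$. □
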